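# CALM: Collaborative Active Learning with Submodular Utilities Reaches a Constant-Factor Core, up to One Observation, after O(log\* n) Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Researchers who can perform different experiments benefit from pooling their data, but a group that can learn much more on its own has reason to leave. We study this problem in the collaborative active learning framework of Xu et al. (2023), where each of $n$ agents acquires one observation per iteration from its own support. For monotone submodular utilities, such as information gain under conditional independence, we give a deterministic polynomial-time acquisition rule that does not need to know the budget. At every budget of at least $2\log^* n$ iterations, no coalition can improve all its members' utilities by more than a universal constant factor, up to the value of one observation. Here $\log^*$ is the iterated logarithm. The factor falls to $1+e+\varepsilon$ if we allow $O(\varepsilon^{-2})$ observations of slack and $O_\varepsilon(1+\log^* n)$ iterations. The same data are proportionally fair up to a constant factor, with the same slack. The results extend to instruments owned in arbitrary shares. Without submodularity, no such guarantee holds for Gaussian processes, even if the collaboration's budget is enlarged by a factor of order $\log\log n$.

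## 1 INTRODUCTION

A laboratory's equipment often fails to match its scientific questions. One observatory may see the part of the sky that another wants to study, and one chemistry group may be able to synthesise the compounds that another needs. Since a measurement can be shared with everyone once it is made, such groups can gain a great deal by planning their experiments together.

Xu et al. (2023) formalise this as *collaborative active learning* (CAL). Each agent has a *support*, where it can observe, and a *target*, about which it wants information. Their acquisition function greedily maximises a weighted sum of information gains (IGs). They seek good overall learning, fairness, and *individual rationality* (IR), meaning that no agent does better alone. Their IR result requires a covering condition that the acquisition function does not enforce, and they observe that enforcing it may destroy the performance guarantee.

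The first question is *what a lasting collaboration should guarantee*. IR is not enough, because two agents who can observe each other's targets may be helpless alone and self-sufficient together. The standard stronger requirement is the *core*: no coalition can make all its members better off using only its own resources. Single agents give IR, and the full coalition gives weak Pareto efficiency.

This leads to the question of *whether even an approximate core exists in CAL*. Constant-factor guarantees are known for indivisible public goods when a coalition's entitlement is a single number, such as its share of a common budget (Munagala et al., 2022; Mavrov et al., 2023). These shares tell the algorithm how to weight the agents. In CAL, an agent's bargaining power depends on who wants its observations, which in turn depends on everything else that is acquired. Existence theorems such as that of Scarf (1967) handle this circularity for divisible resources, but supply neither integral designs nor efficient algorithms.

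The last question is *whether stability can be maintained as data are collected*, since experiments cannot be undone and the final budget may be unknown. We answer both questions with the *collaborative active learning market* (CALM). It plans each block of experiments by an auction in artificial currency, where an agent's weight rises with the demand for its support. The first auction guarantees only logarithmic stability. Our main observation is that, for a suitable choice of bids, its error cancels against the improvement it makes to the preceding data. Each further iteration then replaces the instability by its logarithm, up to a constant factor.

Our contributions are the following.

- For monotone submodular utilities, CALM is in a constant-factor core, up to one observation, at every budget of at least $2\log^* n$. With larger constant slack and a correspondingly larger budget, the factor is $1+e+\varepsilon$ (Sec. 3.1). To our knowledge, even the existence of designs with constant factor and constant slack was not known.
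- Under the same conditions, the data approximate proportional fairness and Nash social welfare within a constant. Spending only a fraction of the budget on CALM gives stability while nearly preserving IR or any given weighted welfare (Sec. 3.2).
- For general Gaussian processes, stability can fail by any factor despite an $\Omega(\log\log n)$-fold increase in budget (Sec. 4).

## 2 PRELIMINARIES

**Agents and instruments.** There are agents $N=\{1,\dots,n\}$ and $K$ instruments. In each iteration, instrument $k$ performs one experiment from a finite nonempty set $\mathcal S_k$, and all agents see the result. We label experiments by instrument, so that these sets are disjoint, and write $\mathcal S$ for their union. Agent $i$ owns a share $\theta_{ik}\ge0$ of instrument $k$, with $\sum_i\theta_{ik}=1$.

The CAL model of Xu et al. (2023) is the case of *private supports*: $K=n$ and $\theta_{ii}=1$. General shares also cover jointly funded facilities. Agents have priorities $\omega_i>0$ summing to one, which correspond to the reciprocal sharing coefficients $1/\beta_i$ of that work.

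**Utilities.** A *design* is a finite multiset of experiments, and $+$ denotes multiset union. Agent $i$ has a utility $u_i$ with $u_i(\emptyset)=0$. Write $u_i(x\mid X)=u_i(X+x)-u_i(X)$.

**Assumption 1 (Monotone submodularity).** For all $i$, $x$ and $X\subseteq X'$, we have $u_i(x\mid X)\ge u_i(x\mid X')\ge0$.

Monotone submodular set functions are included by giving repeated experiments no value. The motivating utility is the IG about a finite target $\mathcal T_i$ in a Gaussian process (GP) with independent observation noise of variance $\lambda$:

$$u_i(X)=\tfrac12\log\det\Sigma_{\mathcal T_i}-\tfrac12\log\det\Sigma_{\mathcal T_i\mid X}.$$

It satisfies Assumption 1 when the observations are conditionally independent given the target values (Krause and Guestrin, 2005). Xu et al. (2023) use this condition for their performance guarantee.

Let $a_i=\max_{x\in\mathcal S}u_i(\{x\})$ be the value of agent $i$'s best single observation. If $u_i$ is identically zero, set $a_i=1$. For a slack parameter $s\ge1$, define

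$$v_i(X)=u_i(X)+s\,a_i,\qquad r_i(x\mid X)=\frac{u_i(x\mid X)}{v_i(X)}.$$

Under Assumption 1, the relative gain $r_i(x\mid X)$ lies in $[0,1/s]$ and does not increase as $X$ grows.

**The core.** A coalition $C\subseteq N$ can *afford* a design $Y$ in $h$ iterations if $Y$ has at most $h\sum_{i\in C}\theta_{ik}$ experiments on each instrument $k$.

**Definition 1 (Approximate core).** A design $X$ with at most $m$ experiments per instrument is in the *$(\alpha,s)$-core* at budget $m$ if no nonempty coalition $C$ can afford, in $m$ iterations, a design $Y$ with

$$u_i(Y)>\alpha\,\bigl(u_i(X)+s\,a_i\bigr)\quad\text{for every }i\in C.$$

The case $s=1$ is the usual relaxation by one item (Mavrov et al., 2023). Without an additive term, no finite factor is possible even for one shared instrument (Fain et al., 2018; Munagala et al., 2022).

**Iterated logarithm.** Let $\ell_0=K$ and $\ell_{j+1}=\max\{1,\ln\ell_j\}$. Then $\log^*K$ is the least $j$ with $\ell_j=1$. It is at most $3$ for $K\le10^6$.

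## 3 CALM: THE COLLABORATIVE ACTIVE LEARNING MARKET

We describe the acquisition rule, then establish its stability (Sec. 3.1) and fairness (Sec. 3.2). All proofs are in Appendix A.

**Why the weights must respond to demand.** Fix any priorities for $n\ge3$ agents with private supports, and let agent 1 have the smallest. Consider a GP with independent standard normal values, and disjoint sets $A,B$ of $m$ locations each. Agent 1 can observe $A\cup B$ and has target $A$. All other agents have target $B$ and can observe only irrelevant locations. Greedy maximisation of $\sum_i\omega_iu_i$ sends agent 1 to $B$ in every iteration. It therefore receives no information, although it could obtain $ma_1$ alone.

**Coordinated acquisition by auction.** Fix $\eta\in(0,1/4]$ and put $\gamma=1-2\eta$. The auction takes a block length $b$ and valuations $g_1,\dots,g_n$ on designs. Each instrument has an initially empty queue and an initial price $\pi_k=\eta/K$. At all times, $Z$ denotes the union of the queues, and the weights are

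$$w_i=\eta\,\omega_i+\sum_k\theta_{ik}\pi_k. \tag{1}$$

As long as some instrument $k$ has an experiment $x\in\mathcal S_k$ with

$$\sum_i w_i\,g_i(x\mid Z)>\frac{\pi_k}{\gamma b}, \tag{2}$$

the auction takes the first such experiment in a fixed order and performs one *step*:

1. Append $x$ to queue $k$.
2. If that queue now has more than $b$ entries, discard its oldest entry.
3. Increase $\pi_k$ by $\eta/(Kb)$.

The auction then returns $Z$. Nothing is observed during this planning, so discarded entries cost no budget.

Given the data $X$ acquired so far and an exponent $\kappa>0$, the operation $\mathrm{Block}(b,\kappa)$ runs the auction with

$$g_i(Z)=1-\left(\frac{v_i(X)}{v_i(X+Z)}\right)^{\kappa}. \tag{3}$$

It pads each queue arbitrarily to length $b$ and performs these experiments over the next $b$ iterations.

**Schedule.** Define $c_\kappa=s\kappa/(s+1+\kappa)$. CALM has two phases.

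- *Warm-up.* Set $t=(1-\eta)/K$. While $t<1/100$, run $\mathrm{Block}(1,1/\ln(1/t))$ and replace $t$ by $1/(17\ln(1/t))$.
- *Main phase.* Set $t=1/100$ and $\kappa=\sqrt s$. Repeatedly run $\mathrm{Block}(\lceil et/(\gamma c_\kappa)\rceil,\kappa)$ and replace $t$ by $e^{1/(1+\kappa)}t$.

Let $X_m$ be the data acquired in the first $m$ iterations. The schedule does not depend on $m$.

### 3.1 Individual Rationality and Coalitional Stability

**Theorem 1.** Suppose Assumption 1 holds. For any ownership shares, the first $m$ iterations of CALM use $O(mKn|\mathcal S|/\eta)$ utility evaluations and real operations, and the following hold.

(a) Take $s=1$ and $\eta=1/4$. For every $m\ge\max\{1,2\log^*K\}$, the design $X_m$ is in the $(501,1)$-core. For every $m\ge1$, it is in the $(1+100m\ell_m,\,1)$-core.

(b) For $\varepsilon\in(0,1]$, take $s=(50/\varepsilon)^2$ and $\eta=\varepsilon/50$. There is a threshold
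$$m_0=O\bigl(\varepsilon^{-1}\log^*K+\varepsilon^{-2}\ln(2/\varepsilon)\bigr)$$
such that $X_m$ is in the $(1+e+\varepsilon,\,s)$-core for every $m\ge m_0$. If the utilities are additive on multisets, the factor is $e+\varepsilon$.

The constants do not depend on the kernel, the noise, or the sizes of the supports and targets. The number $501$ is chosen to cover small budgets with a short calculation. For $s=1$ and $\eta=1/100$, Propositions 1 and 2 below give a factor under $26$ once $m$ is large enough.

#### 3.1.1 Prices Certify Stability

**Definition 2 (Supported design).** For $t>0$, a design $X$ is *$t$-supported* if there are positive weights $w$ and prices $\pi$ such that

- **(P1)** $\sum_i w_i\,r_i(x\mid X)\le\pi_k/t$ for every $k$ and $x\in\mathcal S_k$;
- **(P2)** $\sum_k\theta_{ik}\pi_k\le w_i$ for every $i$;
- **(P3)** $w_i\ge\eta\omega_i$ for every $i$, and $\sum_iw_i\le1$.

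Condition (P1) limits the remaining demand for each instrument. Condition (P2) gives each agent at least as much weight as its holdings are worth. A $t$-supported design remains so when data are added or $t$ is decreased.

**Proposition 1.** Suppose Assumption 1 holds and $X$ is $t$-supported. If a nonempty coalition $C$ can afford $Y$ in $h$ iterations, then some $i\in C$ has

$$u_i(X+Y)-u_i(X)\le\frac ht\,v_i(X).$$

In particular, if $X$ has at most $m$ experiments per instrument, it is in the $(1+m/t,\,s)$-core at budget $m$.

This is stronger than core stability, since the coalition may keep all the shared data when it leaves. It remains to make $t$ grow linearly in $m$.

#### 3.1.2 The Auction Produces Prices

Raising a price increases its owners' weights, which may raise other prices in turn. The next lemma shows that this feedback stops when the valuations are bounded.

**Lemma 1.** Suppose each $g_i$ satisfies Assumption 1, has $g_i(\emptyset)=0$, and takes values in $[0,1]$. Then the auction stops within $\gamma Kb/\eta$ steps. Its final weights and prices satisfy (P2) and (P3), and

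$$\sum_iw_i\,g_i(x\mid Z)\le\frac{\pi_k}{\gamma b}\quad\text{for all }k\text{ and }x\in\mathcal S_k.$$

Lemma 1 does not yet give (P1). Relative gains correspond to the unbounded valuation $\ln v_i$, whereas any bounded valuation must eventually discount agents who do very well. Under Eq. (3), an agent whose $v_i$ grows by a factor $y_i$ during the block is discounted by $y_i^{-\kappa}$.

#### 3.1.3 Successive Prices Correct Each Other

The certificate from before the block has the opposite bias. It now overestimates that agent's relative gains by a factor of at least $y_i$. A weighted geometric mean of the two certificates cancels these factors, whatever their size.

**Lemma 2.** Suppose Assumption 1 holds and $X$ is $t$-supported. After $\mathrm{Block}(b,\kappa)$, the acquired data are $t'$-supported, where

$$t'=t^{\kappa/(1+\kappa)}\,(\gamma b\,c_\kappa)^{1/(1+\kappa)}.$$

Both phases come from this recurrence. When $t$ is small, one iteration with $\kappa=1/\ln(1/t)$ replaces $1/t$ by $O(\ln(1/t))$. When $s\gg\kappa\gg1$, a block of length about $et/(\gamma\kappa)$ increases $t$ by about $t/\kappa$. This is a gain of about $\gamma/e$ per iteration.

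**Proposition 2.** Suppose Assumption 1 holds, and let $\Gamma=(e/\gamma)(1+2/\sqrt s)^2$.

(i) For every $m\ge0$, the design $X_m$ is $1/(100\ell_m)$-supported.

(ii) For $t\ge1/100$, the design $X_m$ is $t$-supported whenever

$$m\ge\Gamma t+\log^*K+(1+\sqrt s)\ln(100t)+1. \tag{4}$$

Linear growth is the best possible. For one agent with one instrument and $u(X)=|X|$, no design of size $m$ is $t$-supported for $t>m+s$.

### 3.2 Fairness and Nash Social Welfare

The core offers little protection to an agent whose instrument nobody wants. The term $\eta\omega_i$ in Eq. (1) gives such agents a guarantee too.

**Proposition 3.** Suppose Assumption 1 holds and $X$ is $t$-supported. Every design $Y$ with at most $m$ experiments per instrument satisfies

$$\prod_i\left(\frac{v_i(Y)}{v_i(X)}\right)^{\omega_i}\le\sum_i\omega_i\frac{v_i(Y)}{v_i(X)}\le1+\frac{m}{\eta t}.$$

The sum measures proportional fairness, and the product compares Nash social welfare, both for the smoothed utilities $v_i$. Beyond the budget thresholds of Theorem 1, CALM achieves the bound $O(1)$ in case (a) and $O(1/\varepsilon)$ in case (b). These comparisons are against every design for the whole budget.

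Because certificates survive additional data, CALM can also share its budget with another procedure.

**Corollary 1.** Suppose Assumption 1 holds and supports are private. Let $d,m$ be integers with $\max\{1,2\log^*n\}\le d\le m$. Run CALM for $d$ iterations with $s=1$ and $\eta=1/4$. However the remaining $m-d$ iterations are used, the resulting design $X$ is in the $(1+500m/d,\,1)$-core. They can be used to ensure either one of the following.

(i) Given designs $A_i$ of $m$ experiments from $\mathcal S_i$, every agent has $u_i(X)\ge(1-d/m)\,u_i(A_i)$.

(ii) Given a design $Y$ with $m$ experiments per agent, $\sum_i\omega_iu_i(X)\ge(1-d/m)\sum_i\omega_iu_i(Y)$.

Part (i) is approximate IR with no additive slack. In part (ii), $Y$ may be the output of the acquisition function of Xu et al. (2023), whose performance guarantee is then retained up to the factor $1-d/m$.

## 4 LIMITS WITHOUT SUBMODULARITY

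Xu et al. (2023) raise the question of weakening conditional independence. Our results need only its consequence, Assumption 1. Some assumption is necessary, even for GPs and even if the collaboration has a much larger budget than the departing coalition.

**Theorem 2.** For every integer $q\ge1$ there is $n\le2^{O(q2^q)}$ with the following property. For every integer $m\ge1$ and all $\alpha,s\ge1$, there is a GP instance with $n$ agents, private supports and IG utilities in which every design $X$ with at most $qm$ experiments per agent is blocked. That is, some nonempty coalition can afford, in $m$ iterations, a design $Y$ with $u_i(Y)>\alpha(u_i(X)+sa_i)$ for all its members.

The construction consists of projects that are highly informative only when all participants do their part. The agents' preferences between projects follow a tournament with no small dominating set.

In contrast, under Assumption 1, let CALM run $q$ times as long as the coalition, with the parameters and budget threshold of Theorem 1(a). Its certificate then gives a member with $u_i(Y)\le u_i(X)+(500/q)(u_i(X)+a_i)$.

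## 5 RELATED WORK

**Collaborative learning and data sharing.** Our model and the goal of combining IR, fairness and performance come from Xu et al. (2023). They also test a heuristic that updates the weights to equalise IGs. Our weights instead track the demand for an agent's experiments. Bhaskara et al. (2024) prove the existence of approximately core-stable randomised data exchanges. Song et al. (2025) prove existence and PPAD-hardness for divisible exchanges with concave payoffs and convex costs. Both works allocate access to existing data, whereas we choose one indivisible set of new observations.

**The core for public goods.** Fain et al. (2018) study additive utilities under matroid and packing constraints, scaling a coalition's utility by its size. For submodular utilities, Munagala et al. (2022) obtain the factor $67.37$ with project costs. Mavrov et al. (2023) obtain the factor $2$ for their restrained core under a matroid constraint. Jiang et al. (2020) and Song and Nguyen (2026) relax the budget to handle general monotone preferences. Recently, Becker et al. (2026) proved that the core is nonempty in approval-based committee elections, and Skowron (2026) extended their method to additive participatory budgeting, up to one project. Kroer and Peters (2026) and Pyne and Verma (2026) give algorithms for divisible goods.

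In all these works, a coalition's entitlement is determined by its size or total budget. They give better constants than ours for one instrument, but do not cover agents who own different instruments. Munagala et al. (2022) also rule out utility approximations for general monotone preferences. Theorem 2 shows that private supports additionally rule out the constant budget relaxation of Jiang et al. (2020).

**Origins of the techniques.** Proposition 1 adapts the argument by which Foley (1970) places Lindahl equilibria in the core. Elliott and Golub (2019) study related eigenvector conditions on marginal benefits. Ascending auctions in which prices determine incomes appear in Garg and Kapoor (2006). The accounting in Lemma 1, which uses marginal values at insertion, comes from streaming submodular maximisation (Chakrabarti and Kale, 2015; Chekuri et al., 2015). Combining positive certificates by Hölder's inequality is the principle behind the log-convexity of the spectral radius (Kingman, 1961). The step we add is to choose the valuations in Eq. (3) so that successive certificates have cancelling errors.

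## 6 DISCUSSION AND CONCLUSION

For monotone submodular utilities, one efficiently computable acquisition sequence is stable against all coalitions and proportionally fair, within constant factors and up to one observation. This holds at every budget beyond an iterated-logarithmic warm-up.

Three questions remain open here. We do not know whether a constant factor is possible at every budget, including $m=1$. We do not know whether $1+e$ can be lowered to the factor $2$ available for one instrument. Finally, we do not know whether exact IR is compatible with a constant-factor core at the same budget.

## A PROOFS AND DERIVATIONS

### A.1 Useful Lemmas: Existing Results

These two facts are used only for Theorem 2. A tournament is a directed graph in which, for each pair of vertices, exactly one beats the other.

**Lemma 3 (Erdős, 1963).** For every integer $z\ge1$, there is a tournament on $O(z^22^z)$ vertices such that, for every set of at most $z$ vertices, some other vertex beats all of them.

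**Lemma 4 (Stearns, 1959).** Every tournament on at least $2^q$ vertices contains a transitive subtournament on $q+1$ vertices.

### A.2 Proof of Proposition 1

Assumption 1 gives $u_i(X+Y)-u_i(X)\le\sum_{x\in Y}u_i(x\mid X)$, where the sum counts multiplicities. All marginal gains are nonnegative. Applying (P1), affordability and (P2) in turn gives

$$\sum_{i\in C}w_i\frac{u_i(X+Y)-u_i(X)}{v_i(X)}
\le\sum_{x\in Y}\sum_{i\in N}w_i\,r_i(x\mid X)
\le\frac ht\sum_k\sum_{i\in C}\theta_{ik}\pi_k
\le\frac ht\sum_{i\in C}w_i. \tag{5}$$

The weights are positive, so some $i\in C$ satisfies the claimed inequality. For $h=m$, this agent has $u_i(Y)\le u_i(X+Y)\le(1+m/t)v_i(X)$. ∎

### A.3 Proof of Lemma 1

Consider the state after any finite number of steps. Call the right-hand side of Eq. (2), at the moment an entry was selected, the *threshold* of that entry. Let $H$ be the sum of the thresholds of the entries currently in the queues. We bound $H$ from both sides.

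*Upper bound.* List the current entries as $x_1,\dots,x_L$ in order of insertion. When $x_l$ was selected, the queues contained $x_1,\dots,x_{l-1}$, and each weight was at most its current value $w_i$. By Eq. (2) and submodularity, the threshold of $x_l$ is at most

$$\sum_iw_i\,g_i\bigl(x_l\mid\{x_1,\dots,x_{l-1}\}\bigr).$$

Write $\Pi=\sum_k\pi_k$. Summing over $l$ and using Eq. (1),

$$H\le\sum_iw_i\,g_i(Z)\le\sum_iw_i=\eta+\Pi.$$

*Lower bound.* Suppose queue $k$ has received $J_k$ entries in total, so that $\pi_k=(\eta/K)(1+J_k/b)$. Its $j$-th entry had threshold

$$\frac{\eta}{K\gamma b}\left(1+\frac{j-1}{b}\right).$$

If $J_k\le b$, all $J_k$ entries remain and each bracket is at least $1$. If $J_k>b$, the last $b$ entries remain and each bracket is at least $J_k/b$. In either case, the thresholds in this queue sum to at least

$$\frac{\eta J_k}{K\gamma b}=\frac{\pi_k-\eta/K}{\gamma}.$$

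Hence $H\ge(\Pi-\eta)/\gamma$.

*Conclusion.* The two bounds give $\Pi-\eta\le\gamma(\eta+\Pi)$. Since $\gamma=1-2\eta$, this is equivalent to $\Pi\le1-\eta$. The total price starts at $\eta$ and rises by $\eta/(Kb)$ per step, so there are at most $\gamma Kb/\eta$ steps.

Eq. (1) gives (P2) and $w_i\ge\eta\omega_i$. Also $\sum_iw_i=\eta+\Pi\le1$, which completes (P3). The remaining inequality is the stopping condition. ∎

### A.4 Proof of Lemma 2

We have $g_i(Z)=\phi_i(v_i(X+Z))$, where $\phi_i(v)=1-(v_i(X)/v)^\kappa$ is increasing and concave. For $\delta\ge0$, the increment $\phi_i(v+\delta)-\phi_i(v)$ is nonnegative, nondecreasing in $\delta$ and nonincreasing in $v$. Thus $g_i$ satisfies Assumption 1. It vanishes at $\emptyset$ and takes values in $[0,1]$, so Lemma 1 applies.

Let $(w,\pi)$ certify that $X$ is $t$-supported. Let $Z$, $w'$ and $\pi'$ be the output, weights and prices of the auction. Fix $x\in\mathcal S_k$ and write

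$$y_i=\frac{v_i(X+Z)}{v_i(X)},\qquad r_i=r_i(x\mid X+Z).$$

*The old certificate.* Submodularity gives $r_i(x\mid X)\ge u_i(x\mid X+Z)/v_i(X)=y_ir_i$. Therefore

$$\sum_iw_i\,y_i\,r_i\le\frac{\pi_k}{t}. \tag{6}$$

*The auction's certificate.* Eq. (3) gives $g_i(x\mid Z)=y_i^{-\kappa}\bigl(1-(1+r_i)^{-\kappa}\bigr)$. For $0\le r\le1/s$,

$$(1+r)^\kappa\ge1+\kappa\ln(1+r)\ge1+\frac{\kappa r}{1+r},$$

and consequently

$$1-(1+r)^{-\kappa}\ge\frac{\kappa r}{1+(1+\kappa)r}\ge c_\kappa r.$$

Lemma 1 now gives

$$\sum_iw'_i\,y_i^{-\kappa}\,r_i\le\frac{\pi'_k}{\gamma b\,c_\kappa}. \tag{7}$$

*Combining them.* Put $\mu=\kappa/(1+\kappa)$ and define

$$w''_i=w_i^{\mu}(w'_i)^{1-\mu},\qquad \pi''_k=\pi_k^{\mu}(\pi'_k)^{1-\mu}.$$

These do not depend on $x$. Since $\mu=\kappa(1-\mu)$, the powers of $y_i$ cancel in the first equality below. Hölder's inequality and Eqs. (6) and (7) give

$$\sum_iw''_ir_i=\sum_i(w_iy_ir_i)^\mu\,(w'_iy_i^{-\kappa}r_i)^{1-\mu}
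\le\left(\frac{\pi_k}{t}\right)^\mu\left(\frac{\pi'_k}{\gamma bc_\kappa}\right)^{1-\mu}=\frac{\pi''_k}{t'}.$$

This is (P1). For (P2), Hölder's inequality gives

$$\sum_k\theta_{ik}\pi''_k\le\Bigl(\sum_k\theta_{ik}\pi_k\Bigr)^\mu\Bigl(\sum_k\theta_{ik}\pi'_k\Bigr)^{1-\mu}\le w''_i.$$

For (P3), we have $w''_i\ge\eta\omega_i$ and $\sum_iw''_i\le(\sum_iw_i)^\mu(\sum_iw'_i)^{1-\mu}\le1$. Thus $X+Z$ is $t'$-supported, and padding the queues preserves this. ∎

### A.5 Proof of Proposition 2

We show that, between blocks, the data are $t$-supported for the value $t$ kept by the schedule.

*Initialisation.* Take $\pi_k=(1-\eta)/K$ and define $w$ by Eq. (1). The weights sum to $1$ and each $r_i$ is at most $1$. The empty design is therefore $(1-\eta)/K$-supported.

*Warm-up.* Suppose $t<1/100$ and $\kappa=1/\ln(1/t)$. Then $t^\kappa=1/e$ and $\kappa<1$. Since $s\ge1$, we have $\kappa/3\le c_\kappa<1$. Lemma 2 and $\gamma\ge1/2$ give

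$$t'=\left(\frac{\gamma c_\kappa}{e}\right)^{1/(1+\kappa)}\ge\frac{\gamma c_\kappa}{e}\ge\frac{\kappa}{6e}\ge\frac1{17\ln(1/t)}.$$

This justifies the update.

Let $B_j$ be the value of $1/t$ after $j$ warm-up iterations. Initially $B_0\le100\ell_0$. If $B_j\le100\ell_j$ and the warm-up continues, then

$$B_{j+1}=17\ln B_j\le17\ln100+17\ln\ell_j\le(79+17)\,\ell_{j+1}\le100\,\ell_{j+1}.$$

The warm-up therefore ends within $\log^*K$ iterations, and all later designs are $1/100$-supported. This proves (i).

*Main phase.* Now $\kappa=\sqrt s$. Put $\nu=e^{1/(1+\kappa)}$, $A=e/(\gamma c_\kappa)$ and $t_j=\nu^j/100$. Block $j\ge0$ has length $b_j=\lceil At_j\rceil$, so $\gamma b_jc_\kappa\ge et_j$. By Lemma 2, it turns a $t_j$-supported design into a $t_{j+1}$-supported one.

Given a desired level $t\ge1/100$, let $J=\lceil(1+\kappa)\ln(100t)\rceil$. Then $t_J\ge t$, and $t_j<t$ for $0\le j<J$. Since $\nu-1\ge1/(1+\kappa)$,

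$$\sum_{j<J}b_j\le At\,\frac{\nu}{\nu-1}+J\le A(\kappa+2)\,t+J.$$

Finally, $s=\kappa^2$ and $\kappa\ge1$ give

$$A(\kappa+2)=\frac e\gamma\left(1+\frac2\kappa\right)\left(1+\frac{1+\kappa}{\kappa^2}\right)\le\Gamma.$$

So Eq. (4) leaves time for the warm-up and the first $J$ blocks. Further observations preserve the certificate, which proves (ii). ∎

### A.6 Proof of Theorem 1

*Part (a).* Here $\Gamma=18e<49$. We claim that $X_m$ is $(m/500)$-supported whenever $m\ge\max\{1,2\log^*K\}$.

If $m\le5$, this follows from Proposition 2(i), because $\ell_m=1$. If $m>5$, take $t=m/500$. Using $\ln z\le z-1$, the right-hand side of Eq. (4) is at most

$$\frac{49m}{500}+\frac m2+2\left(\frac m5-1\right)+1<m.$$

Proposition 2(ii) proves the claim, and Proposition 1 gives the factor $501$. The bound for all $m\ge1$ follows from Propositions 1 and 2(i).

*Part (b).* Here $\Gamma=e(1+\varepsilon/25)^2/(1-\varepsilon/25)$. This is convex in $\varepsilon\in[0,1]$, equals $e$ at $0$, and is below $e+1/2$ at $1$. Hence $\Gamma\le e+\varepsilon/2$.

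For $t=m/(e+\varepsilon)$, we have $1/100\le t\le m$ and $m-\Gamma t\ge\varepsilon m/8$. Thus Eq. (4) holds once

$$\frac{\varepsilon m}{8}\ge\log^*K+\left(1+\frac{50}{\varepsilon}\right)\ln(100m)+1.$$

This is true for all $m$ beyond a threshold of the stated order. Proposition 1 gives the factor $1+e+\varepsilon$. For additive utilities, $u_i(Y)=u_i(X+Y)-u_i(X)$, so it gives $e+\varepsilon$.

*Running time.* Each search for an experiment satisfying Eq. (2) takes $O(n|\mathcal S|)$ evaluations and operations. By Lemma 1, a block of length $b$ costs $O(bKn|\mathcal S|/\eta)$.

Warm-up blocks have length $1$. In the main phase $c_\kappa\ge1/3$, so $A\le6e<100$ and $b_0=1$. Also $\nu<2$, so $b_{j+1}\le2b_j$. The blocks begun during the first $m$ iterations therefore have total length at most $3m$. ∎

### A.7 Proof of Proposition 3

The first inequality is the weighted AM–GM inequality. For the second, apply Eq. (5) with $C=N$ and $h=m$. By monotonicity and (P3),

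$$\sum_i\omega_i\frac{v_i(Y)}{v_i(X)}\le1+\frac1\eta\sum_iw_i\frac{u_i(X+Y)-u_i(X)}{v_i(X)}\le1+\frac{m}{\eta t}.\qquad∎$$

### A.8 Proof of Corollary 1

By Sec. A.6, $X_d$ is $(d/500)$-supported, and so is every design containing it. Proposition 1 gives the core guarantee.

Let $u$ satisfy Assumption 1 with $u(\emptyset)=0$, and split a design $Y$ into parts $Y_1,\dots,Y_j$. The loss from deleting $Y_l$ is at most its marginal value given $Y_1+\dots+Y_{l-1}$. These marginal values sum to $u(Y)$, so some part can be deleted at a loss of at most $u(Y)/j$. Deleting $d$ of $m$ parts in this way retains at least the fraction

$$\prod_{j=m-d+1}^m\left(1-\frac1j\right)=1-\frac dm.$$

For (i), apply this to each $u_i$ and $A_i$, with single experiments as parts. For (ii), apply it to $\sum_i\omega_iu_i$ and $Y$, with each part containing one experiment per agent. Perform the retained experiments in the remaining $m-d$ iterations. Monotonicity completes the proof. ∎

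### A.9 Proof of Theorem 2

*Agents.* Take the tournament of Lemma 3 with $z=2^q$, and call its $M$ vertices *projects*. Create one agent for each nonempty transitive subtournament with at most $q+1$ vertices, and identify the agent with its set of projects. Then $n\le M^{q+1}=2^{O(q2^q)}$, independently of $m$, $\alpha$ and $s$.

Let $C_p$ be the set of agents containing project $p$. It includes $\{p\}$ and every pair containing $p$, so $|C_p|\ge2$. For $p\in i$, let the rank $\rho_i(p)$ be one plus the number of projects in $i$ that $p$ beats. By transitivity, if $p,p'\in i$ and $p$ beats $p'$, then $\rho_i(p)>\rho_i(p')$.

*The GP.* Put $D=\frac12\ln(mn)$ and choose

$$\Lambda>1+\alpha\bigl(q+(q+1+s)D\bigr).$$

For each $p\in i$, the support of agent $i$ contains $m$ locations assigned to $p$. All support locations are distinct and carry independent standard normal values. Project $p$ thus has $L_p=m|C_p|$ locations, with $2\le L_p\le mn$. Let $\sigma_p$ be the sum of their values divided by $\sqrt{L_p}$.

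For each $p\in i$, the target of agent $i$ contains one further location, with value $\sigma_p+\sqrt{\tau_{ip}}\,\zeta_{ip}$. The $\zeta_{ip}$ are new independent standard normal variables, and $\tau_{ip}>0$ is defined by

$$\tfrac12\ln(1+1/\tau_{ip})=\Lambda^{\rho_i(p)}.$$

These jointly Gaussian values form a GP on a finite input space. Set the noise variance to $\lambda=\min_{i,p}\tau_{ip}$.

*Information gains.* Different projects are independent, so agent $i$'s IG is a sum over $p\in i$. The term for $p$ is

$$\frac12\ln\frac{1+\tau_{ip}}{V_p+\tau_{ip}},$$

where $V_p$ is the posterior variance of $\sigma_p$. This variance is the average of the posterior variances at the $L_p$ locations. Call $p$ *complete* in a design if all these locations are observed.

- If $p$ is complete, then $V_p\le\lambda\le\tau_{ip}$, and the term lies in $[\Lambda^{\rho_i(p)}-1,\ \Lambda^{\rho_i(p)}]$.
- Otherwise $V_p\ge1/L_p$, and the term is at most $\frac12\ln L_p\le D$.

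A single observation affects one project and cannot complete it. Hence $a_i\le D$.

*A blocking coalition.* Let $X$ have at most $qm$ experiments per agent, and let $F$ be its set of complete projects. Each agent contains at most $q$ projects of $F$, because each requires $m$ of its experiments. So $F$ contains no transitive subtournament on $q+1$ vertices, and Lemma 4 gives $|F|<2^q$. By Lemma 3, some project $p\notin F$ beats every project in $F$.

The coalition $C_p$ can afford, in $m$ iterations, a design $Y$ that completes $p$. Fix $i\in C_p$ and write $\rho=\rho_i(p)$. Every project in $i\cap F$ has rank at most $\rho-1$, so

$$u_i(X)+sa_i\le q\Lambda^{\rho-1}+(q+1+s)D\le\Lambda^{\rho-1}\bigl(q+(q+1+s)D\bigr).$$

On the other hand, $u_i(Y)\ge\Lambda^\rho-1\ge\Lambda^{\rho-1}(\Lambda-1)$. The choice of $\Lambda$ gives $u_i(Y)>\alpha(u_i(X)+sa_i)$. ∎

### A.10 Assumptions and Limitations

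All positive results require Assumption 1 and finite supports. Targeted IG does not satisfy this assumption for every GP. Utilities are assumed known and depend only on which experiments are performed, so we do not address misreporting or kernels refitted to the observations. Running times count utility evaluations and real operations, including powers and logarithms, at unit cost. The core and fairness guarantees carry the slack $sa_i$, and say little for an agent whose attainable utility is comparable to it. Theorem 2 uses a specially constructed kernel and very small noise, and makes no claim about standard kernels at a fixed noise level.
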